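\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumptions}
\numberwithin{equation}{section}

\title{Jacobian Noise Regularizes an SQP Algorithm for\\ Degenerate Inequality Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noise tolerant SQP algorithm of Oztoprak and Byrd is known to approach optimality when the multipliers of its subproblems stay bounded. We show that random errors in the constraint Jacobian can take the place of this condition. Suppose values have errors of size $\eps$ and derivatives have random errors of size $\sqrt\eps$. Suppose also that fewer than $n$ constraints are active wherever the Mangasarian--Fromovitz condition fails, $n$ being the number of variables. For real analytic constraints, with no constraint qualification, the unmodified algorithm then returns infinitely often to points whose KKT error is bounded by a positive power of $\eps$. Under an error bound, and with at most $n-3$ such constraints, most iterates have KKT error $O(\sqrt\eps)$, and this order is sharp. We assume bounded iterates, no infeasible stationary points, and Hessian approximations that dominate the curvature of the objective. Examples show that the guarantees can be lost with exact derivatives, with random derivative errors of size $\eps$, and with $n$ active constraints.
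\end{abstract}

\section{Introduction}

Many optimization problems involve functions and derivatives that can be computed only up to a fixed error. The analysis of algorithms for such problems normally regards this error as damage to be contained: one starts from a method that works with exact data and bounds how much of its guarantee is lost. When there are constraints, the loss grows with the Lagrange multipliers. For this reason the optimality results for noisy constraints in \cite{OBN,SN,BSZ,CDW} rest on rank conditions or on a penalty parameter that stays bounded. The method of \cite{HKM} works with a fixed penalty function, and the analysis in \cite{SWF} assumes the Mangasarian--Fromovitz constraint qualification (MFCQ).

Oztoprak and Byrd \cite{OB} proposed a line search sequential quadratic programming (SQP) method for noisy inequality constraints, called rSQP, whose subproblems are relaxed in the manner of \cite{BH,BLN}. They prove that its iterates return infinitely often to a critical region for optimality, provided that the multipliers of all the subproblems are uniformly bounded \cite[Condition 3.11, Theorem 3.21]{OB}. Without that condition, their results concern only feasibility and closeness to the failure of MFCQ. In their experiments noise sometimes lowered the final penalty parameter, and they suggest in passing that noise may have a regularizing effect.

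In this paper we ask whether that effect is strong enough to replace the regularity condition. We show that it is, in a noise model that includes the one used in those experiments: errors of size $\eps$ in the values and random errors of size $\sqrt\eps$ in the derivatives. Suppose at most $n-s$ constraints are active at any feasible point where MFCQ fails, and that the constraints are analytic or satisfy an error bound. Theorem~\ref{thm:main} shows that for $s\ge1$ the iterates return infinitely often to an approximate KKT region that shrinks with $\eps$. For larger $s$, it shows that they spend most of their time in such a region. Under an error bound, $s\ge 3$ suffices. Most iterates then have a Lagrangian gradient of order $\sqrt\eps$, with multipliers bounded independently of $\eps$, and a constraint violation of order $\eps$. No bound on the subproblem multipliers or on the penalty parameter is used. The remaining hypotheses are listed in Assumptions~\ref{as:alg}.

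These statements cannot be obtained by perturbing a result for exact data, because with exact data they are false. We give a problem on which rSQP converges to a nonstationary point without noise, but concentrates near the solution with noise. On another problem, reducing the random derivative errors from $\sqrt\eps$ to $\eps$ raises the error of a fixed fraction of the iterates from order $\sqrt\eps$ to order one. A third example shows that $s\ge1$ cannot be weakened.

The analysis has two main parts. First, the noisy subproblem, which has hard constraints, achieves a model value no worse than that of a subproblem with regularized multipliers (Lemma~\ref{lem:compare}). Second, the merit function of the algorithm loses sight of the objective when the penalty parameter is large, so we measure progress with a potential whose penalty weight is capped near the feasible set (Lemma~\ref{lem:potential}).

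Several ingredients have precedents. Regularizing the multipliers is the basis of stabilized SQP \cite{Wright,Hager,GKR}, where it is built into the method. That noise in the data can act as Tikhonov regularization is well known in learning \cite{Bishop}. The small ball estimate in Lemma~\ref{lem:z} is of a kind standard in smoothed analysis \cite{SST}. It is observed in \cite{BSZ} that noise may give full rank to a deficient Jacobian, and Bolte, Hochart and Pauwels \cite{BHP} restore MFCQ by shifting the right-hand sides. With exact constraints, approximate stationarity without a constraint qualification is known for other methods; see \cite{AMS}, where a \L{}ojasiewicz-type inequality also appears, and \cite{OT}. We do not know of an earlier result in which errors in the Jacobian give an SQP method a guarantee that it lacks with exact data.

Section 2 describes the noise model and the algorithm, and Section 3 contains the convergence analysis. The examples are in Section 4.

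\section{The SQP Algorithm with Random Jacobian Errors}

The problem is
\begin{equation}\label{eq:nlp}
\min_{x\in\R^n} f(x)\quad\text{subject to}\quad c(x)\le 0,
\end{equation}
with $c=(c^1,\dots,c^m)$. At the iterate $x_k$ we write $f_k$, $c_k$, $g_k=\nabla f(x_k)$ and $J_k=\nabla c(x_k)\in\R^{n\times m}$. A tilde marks a noisy evaluation, and $\tilde J_k^i$ is column $i$ of $\tilde J_k$. The $\sigma$-algebra $\cH_k$ is generated by all that happens before iteration $k$. It determines $x_k$, while $\tilde J_k$ is drawn during iteration $k$.

\begin{assum}[Problem and noise]\label{as:noise}
There are constants $L_f\ge0$, $A\geq1$ and $p_0>0$, independent of the noise level $\eps\in(0,1)$, for which the following hold.
\begin{enumerate}
\item The functions $f$ and $c$ are twice continuously differentiable, and $\nabla^2f\preceq L_fI$.
\item Each evaluation of $f$ or $c^i$ has error at most $\eps$. Each evaluation of $\nabla f$ or $\nabla c^i$ has error at most $A\sqrt\eps$ in the Euclidean norm.
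\item Conditionally on $\cH_k$, the matrix $(\tilde J_k-J_k)/\sqrt\eps$ has a density bounded by $A$.
\item At each trial point of the line search, conditionally on all earlier evaluations, the event $\{\tilde f\le f+\eps/2,\ \tilde c^i\le c^i+\eps/2 \text{ for all } i\}$ has probability at least $p_0$.
\end{enumerate}
\end{assum}

The experiments of \cite{OB} use errors that are uniform on $[-\eps,\eps]$ for values and on $[-\sqrt\eps,\sqrt\eps]$ for partial derivatives. Independent errors of this kind satisfy the assumptions with $A=\sqrt n$ and $p_0=(3/4)^{m+1}$. However, we require neither independence nor zero mean. Only the Jacobian has to be random, since item 4 holds for arbitrary value errors of size at most $\eps/2$.

\subsection{Definitions}

We write $\|\cdot\|$ for the Euclidean norm, $\one$ for a vector of ones, $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. Absolute values of vectors are componentwise.

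\paragraph{Constraint violation.} As in \cite{OB}, for a fixed $\Delta>0$ let
\[
v(x)=\max_i c^i(x)^+,\qquad l(d;x)=\max_i\,[c^i(x)+\nabla c^i(x)^Td]^+,\qquad
\psi_v(x)=v(x)-\min_{\|d\|\le\Delta}l(d;x).
\]
An infeasible point with $\psi_v(x)=0$ is an \emph{infeasible stationary point}. We put $v_k=v(x_k)$ and $l_k=l(\cdot\,;x_k)$, and we define $\tilde v_k$ and $\tilde l_k$ in the same way from $\tilde c_k$ and $\tilde J_k$. Thus
\begin{equation}\label{eq:lerr}
|\tilde l_k(d)-l_k(d)|\le\eps+A\sqrt\eps\,\|d\|.
\end{equation}
The merit function is $\phi_\pi=f+\pi v$, and its noisy value is $\tilde\phi_\pi=\tilde f+\pi\tilde v$.

\paragraph{KKT error.} We measure optimality with the exact data, by
\begin{equation}\label{eq:chi}
\chi_\eps(x)=\min_{\lambda\ge0}\ \max\Big\{\|\nabla f(x)+\nabla c(x)\lambda\|,\ \ \big(\lambda^T|c(x)|\big)^{1/2},\ \ \sqrt\eps\,\|\lambda\|_1,\ \ v(x)/\sqrt\eps\Big\}.
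\end{equation}
A limit of points along which this quantity tends to zero satisfies the complementary approximate KKT condition of \cite{AMS}, which holds at local minimizers without any constraint qualification. The inequality $\chi_\eps(x)\le K\sqrt\eps$ says that some $\lambda\ge0$ satisfies
\begin{equation}\label{eq:kkt}
\|\nabla f(x)+\nabla c(x)\lambda\|\le K\sqrt\eps,\qquad \lambda^T|c(x)|\le K^2\eps,\qquad \|\lambda\|_1\le K,\qquad v(x)\le K\eps .
\end{equation}

\subsection{Algorithm Description}

We restate the algorithm of \cite{OB}, with both value noise levels equal to $\eps$. The relaxation vector is a multiple of $\one$, as it is in the analysis there.

\medskip\noindent\textbf{Algorithm rSQP.} Choose $x_0$, $\pi_{-1}\ge1$ and $\theta_1,\theta_2\in(0,1)$. For $k=0,1,\dots$:
\begin{enumerate}
\item \emph{Relaxation.} Compute $r_k=\min\{\tilde l_k(d):\|d\|\le\Delta\}$.
\item \emph{Direction.} Let $d_k$ be the solution, and $q_k$ the optimal value, of
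\begin{equation}\label{eq:qp}
\min_d\ \ \tilde q_k(d):=\tilde g_k^Td+\tfrac12d^TH_kd\quad\text{subject to}\quad \tilde c_k+\tilde J_k^Td\le r_k\one .
\end{equation}
Put $a_k=\tilde v_k-\tilde l_k(d_k)$.
\item \emph{Penalty parameter.} Set $\pi_k=\pi_{k-1}$ if this value satisfies
\begin{equation}\label{eq:pen}
q_k\le(1-\theta_1)\pi_ka_k .
\end{equation}
Otherwise take the smallest $\pi_k\ge1.1\pi_{k-1}$ that does.
\item \emph{Line search.} Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
\[
\tilde\phi_{\pi_k}(x_k+\alpha d_k)\le\tilde\phi_{\pi_k}(x_k)-\theta_2\alpha(\pi_ka_k-q_k)+2(1+\pi_k)\eps .
\]
\end{enumerate}

We always have $a_k\ge\tilde v_k-r_k\ge0$. If $a_k=0$, then $d=0$ is feasible in \eqref{eq:qp} and $q_k\le0$, so Step 3 is well defined. Considering the two signs of $q_k$ in \eqref{eq:pen} gives
\begin{equation}\label{eq:pred}
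\pi_ka_k-q_k\ge\theta_1(\pi_ka_k+q_k^-).
\end{equation}
The update printed in \cite{OB} can also be read as increasing $\pi_k$ whenever $a_k>0$. Theorem~\ref{thm:main} covers that reading as well. It uses only \eqref{eq:pen} and the fact that each change multiplies $\pi_k$ by at least $1.1$.

\section{Convergence Analysis}

We follow the iterates while they remain in a compact set $X$ containing $x_0$. Let $\tau=\inf\{k:x_k\notin X\}$. Section~\ref{sec:feas} gives a sufficient condition for $\tau=\infty$.

\begin{assum}[Algorithm and the set $X$]\label{as:alg}\leavevmode
\begin{enumerate}
\item There are $\sigma_1\ge\sigma_n>L_f$ with $\sigma_nI\preceq H_k\preceq\sigma_1I$ for all $k$.
\item The set $X$ contains no infeasible stationary point.
\item For an integer $s\ge1$, at most $n-s$ constraints are active at any feasible point of $X$ where MFCQ fails.
\item There are $\kappa>0$ and $\gamma\in(0,1]$ such that every $x\in X$ admits a vector $d$ with
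\begin{equation}\label{eq:gamma}
\|d\|\le\kappa\, v(x)^\gamma,\qquad l(d;x)\le\kappa\, v(x)^{1+\gamma}.
\end{equation}
\end{enumerate}
\end{assum}

The matrix $H_k$ may depend on the current noisy data, as a quasi-Newton matrix does. The inequality $\sigma_n>L_f$ is not required in \cite{OB}. We use it because, for large $\pi_k$, the line search accepts every step between feasible points. It does not involve the curvature of the constraints, and it is no restriction for linear objectives. Item 3 says nothing about points where MFCQ holds. Item 4 is automatic for analytic constraints, as we show first.

Throughout this section Assumptions~\ref{as:noise} and~\ref{as:alg} are in force, $k<\tau$, and $\eps$ is sufficiently small. The letter $C$ denotes positive constants that may change from one occurrence to the next. These constants, and the threshold on $\eps$, depend only on $f$, $c$, $X$, $\Delta$, $\theta_1$, $\theta_2$ and the constants in the assumptions. In particular they do not depend on the penalty parameters.

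\subsection{Consistency of the Linearized Constraints}

We use two standard facts about sets and functions definable in the o-minimal structure $\R_{\rm an}$ \cite{BM,DM}. First, each point in the closure of such a set is the value at $t=0$ of an analytic arc that lies in the set for small $t>0$. Second, a definable function of $t>0$ that tends to zero with $t$ is $O(t^\gamma)$ for some $\gamma>0$.

\begin{lem}\label{lem:gamma}
Let $X$ be any compact set.
\begin{enumerate}
\item[(a)] If the error bound $\operatorname{dist}(x,\{c\le0\})\le\kappa'v(x)$ holds on $X$, then \eqref{eq:gamma} holds with $\gamma=1$.
\item[(b)] If $c$ is real analytic on $\R^n$, then \eqref{eq:gamma} holds for some $\gamma\in(0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $x+d$ be a feasible point nearest to $x$. Taylor's theorem gives $l(d;x)\le C\|d\|^2\le Cv(x)^2$.

(b) Let $B$ be a closed ball containing $X$. For infeasible $x\in B$ and $t>0$ define
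\[
\omega(x)=\min_{\|d\|\le1}\big\{\|d\|+l(d;x)/v(x)\big\},\qquad
\Omega(t)=\sup\{\omega(x):x\in B,\ 0<v(x)\le t\},
\]
with $\sup\emptyset=0$. Both functions are definable and bounded by one. It suffices to show that $\Omega(t)\to0$ as $t\to0$, since then $\omega(x)\le\kappa v(x)^\gamma$.

If this fails, there is an analytic arc $x(t)$ such that $x(0)$ is feasible, while for small $t>0$ we have $v(x(t))>0$ and $\omega(x(t))\ge\omega_0>0$. For such $t$, $v(x(t))=bt^j(1+O(t))$ with $b>0$ and $j\ge1$. Take $d(t)=-t\dot x(t)/j$. If $c^i(x(t))=b_it^{j_i}(1+O(t))$ with $b_i\ne0$, the chain rule gives
\[
c^i(x(t))+\nabla c^i(x(t))^Td(t)=b_i(1-j_i/j)\,t^{j_i}+O(t^{j_i+1}).
\]
When $j_i<j$ we have $b_i<0$, because $c^i\le v$, so this expression is negative for small $t$. When $j_i\ge j$ it is $O(t^{j+1})$, and when $c^i$ vanishes along the arc the left side is zero. Hence $\omega(x(t))=O(t)$, a contradiction.
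\end{proof}

The error bound in (a) is weaker than MFCQ. It holds for every consistent system of linear inequalities, and for equality constraints with independent gradients that are written as pairs of inequalities.

\subsection{The Search Direction}

We begin with some elementary bounds; compare \cite[Lemmas 3.4 and 3.5]{OB}.

\begin{lem}\label{lem:basic}
We have $\|d_k\|\le C$, $|q_k|\le C$ and $v_k/C-C\sqrt\eps\le a_k\le v_k+\eps$. If $r_k=0$, then $a_k\ge v_k-\eps$.
\end{lem}

\begin{proof}
The minimizer in Step 1 is feasible in \eqref{eq:qp}, so
\[
\tfrac{\sigma_n}2\|d_k\|^2-\|\tilde g_k\|\|d_k\|\le q_k\le\|\tilde g_k\|\Delta+\tfrac{\sigma_1}2\Delta^2 .
\]
This gives the first two bounds. By \eqref{eq:gamma}, $\psi_v\ge v/2$ at points of $X$ where $v$ is small. Since $\psi_v$ is continuous, and positive at infeasible points of $X$, compactness yields $\psi_v\ge v/C$ on $X$. By \eqref{eq:lerr}, $a_k\ge\tilde v_k-r_k\ge\psi_v(x_k)-C\sqrt\eps$. Finally $a_k\le\tilde v_k$, with equality if $r_k=0$.
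\end{proof}

The next lemma is the only place where the randomness of the Jacobian enters. It provides a direction that decreases all the nearly active noisy constraints. This direction may be very long, but its first order effect on the objective is bounded.

\begin{lem}\label{lem:z}
There are constants $\hat v>0$ and $\rho\in(0,\Delta]$, and random variables $W_k\ge1$ determined by $x_k$ and $\tilde J_k$, such that
\begin{equation}\label{eq:tail}
\Prob(W_k>t\mid\cH_k)\le Ct^{-s}\qquad(t>0)
\end{equation}
and the following holds almost surely. If $v_k\le \hat v$, there are an index set $\cA_k$ and a vector $z_k$ with
\begin{align}
&\tilde c_k^i+(\tilde J_k^i)^Td\le0\qquad\text{for } i\notin\cA_k,\ \|d\|\le\rho, \label{eq:inactive}\\
&(\tilde J_k^i)^Tz_k\le-1\ \text{ for } i\in\cA_k,\qquad g_k^Tz_k\le C,\qquad \sqrt\eps\,\|z_k\|\le CW_k. \label{eq:z}
\end{align}
\end{lem}

\begin{proof}
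Let $y\in X$ be feasible, with active set $\cA(y)$. There are an open ball around $y$ and a number $\rho_y>0$ such that \eqref{eq:inactive} holds, with $\cA(y)$ and $\rho_y$, whenever $x_k$ is in the ball and $\eps$ is small. If MFCQ holds at $y$, choose $z(y)$ with $\nabla c^i(y)^Tz(y)\le-2$ for $i\in\cA(y)$. After shrinking the ball, we also have $(\tilde J_k^i)^Tz(y)\le-1$ for these $i$.

Finitely many of these balls cover the feasible points of $X$, and hence cover $\{x\in X:v(x)\le \hat v\}$ for some $\hat v>0$. Let $\rho$ be the least of $\Delta$ and the corresponding $\rho_y$. If $v_k>\hat v$, put $W_k=1$. Otherwise let $y$ be the center of the first ball containing $x_k$, and put $\cA_k=\cA(y)$. If MFCQ holds at $y$, take $z_k=z(y)$ and $W_k=1$.

Suppose MFCQ fails at $y$. For $i\in\cA_k$, let $u_i$ be the projection of $\tilde J_k^i$ onto the orthogonal complement of
\[
\operatorname{span}\big(\{g_k\}\cup\{\tilde J_k^j:j\in\cA_k,\ j\ne i\}\big).
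\]
This complement has dimension at least $n-|\cA_k|\ge s$. Define
\[
z_k=-\sum_{i\in\cA_k}\frac{u_i}{\|u_i\|^2},\qquad W_k=1+\sum_{i\in\cA_k}\frac{\sqrt\eps}{\|u_i\|}.
\]
Provided no $u_i$ vanishes, we get $(\tilde J_k^i)^Tz_k=-1$ on $\cA_k$, $g_k^Tz_k=0$ and $\sqrt\eps\|z_k\|\le W_k$.

Given $\cH_k$, the matrix $(\tilde J_k-J_k)/\sqrt\eps$ has bounded density and bounded support. Its law is therefore at most $C$ times the law of a standard Gaussian matrix. Under the Gaussian law, condition on all columns except column $i$. Then $u_i/\sqrt\eps$ is a shifted standard Gaussian vector in a fixed subspace of dimension at least $s$, so its norm is at most $t$ with probability at most $t^s$. Thus $\Prob(\|u_i\|\le t\sqrt\eps\mid\cH_k)\le Ct^s$. In particular $u_i\neq0$ almost surely, and a union bound gives \eqref{eq:tail}.
\end{proof}

\paragraph{Implicit stabilization.} Define
\[
S_k(d)=\eps+\|d\|^2+l_k(d)^2/\eps .
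\]
We compare \eqref{eq:qp} with a model built from the exact data, in which the linearized constraints appear only through the quadratic penalty in $S_k$.

\begin{lem}\label{lem:compare}
Almost surely, for every $d\in\R^n$,
\begin{equation}\label{eq:compare}
q_k+\frac{\sigma_n}4\|d_k\|^2\le g_k^Td+CW_k^2S_k(d).
\end{equation}
Moreover, there is a constant $\delta>0$ such that $r_k=0$ whenever $W_k^2S_k(d)\le\delta$ for some $d$.
\end{lem}

\begin{proof}
Write $S=S_k(d)$ and $W=W_k$, and suppose first that $W^2S\le\delta$. For small $\delta$ we have $v_k\le l_k(d)+C\|d\|\le C\sqrt\delta\le \hat v$, so Lemma~\ref{lem:z} applies. Let
\[
\hat d=d+\tilde l_k(d)\,z_k .
\]
By \eqref{eq:lerr}, $\tilde l_k(d)\le C\sqrt{\eps S}$. Hence $\|\hat d\|\le CW\sqrt S$, which is at most $\rho$ for small $\delta$. By \eqref{eq:inactive} and \eqref{eq:z}, $\tilde l_k(\hat d)=0$. Therefore $r_k=0$ and $\hat d$ is feasible in \eqref{eq:qp}. Using $g_k^Tz_k\le C$ and $\eps\le S$,
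\[
\tilde q_k(\hat d)\le g_k^Td+C\sqrt{\eps S}+A\sqrt\eps\,\|\hat d\|+\tfrac{\sigma_1}2\|\hat d\|^2\le g_k^Td+CW^2S .
\]
Strong convexity gives $q_k+\frac{\sigma_n}2\|d_k-\hat d\|^2\le\tilde q_k(\hat d)$. Since $\|d_k\|^2\le2\|d_k-\hat d\|^2+2\|\hat d\|^2$, we obtain \eqref{eq:compare}.

If $W^2S>\delta$, the left side of \eqref{eq:compare} is at most $C\le CW^2S/\delta$ by Lemma~\ref{lem:basic}. Also $|g_k^Td|\le C\sqrt S\le CW^2S/\sqrt\delta$. So \eqref{eq:compare} holds after enlarging the constant.
\end{proof}

Fix a constant $\bar W\ge1$ with $\Prob(W_k\le\bar W\mid\cH_k)\ge\frac12$. Minimizing the right side of \eqref{eq:compare} exhibits the regularization of the multipliers.

\begin{lem}\label{lem:dual}
If $W_k\le\bar W$, then $\chi_\eps(x_k)^2\le C\,(q_k^-+\eps+v_k^2/\eps)$.
\end{lem}

\begin{proof}
By \eqref{eq:compare}, there is a constant $M>0$ with $q_k\le g_k^Td+MS_k(d)$ for all $d$. At the minimizer $d^*$ of the right side, the optimality conditions give $\lambda\ge0$ with
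\[
g_k+2Md^*+J_k\lambda=0,\qquad \|\lambda\|_1=2Ml_k(d^*)/\eps,\qquad \lambda^T(c_k+J_k^Td^*)=\|\lambda\|_1\,l_k(d^*).
\]
Substituting these relations,
\[
q_k\le M\eps+\lambda^Tc_k-\frac{\|g_k+J_k\lambda\|^2+\eps\|\lambda\|_1^2}{4M}.
\]
Moreover
\[
\lambda^Tc_k+\lambda^T|c_k|\le2\|\lambda\|_1v_k\le\frac{\eps\|\lambda\|_1^2}{8M}+\frac{8Mv_k^2}{\eps}.
\]
Together these inequalities bound the square of each term in \eqref{eq:chi} as claimed.
\end{proof}

\subsection{Feasibility}\label{sec:feas}

\paragraph{Line search.} Put $\theta=\theta_1\theta_2/2$. By \eqref{eq:pred}, the noise bounds and $\pi_k\ge1$, the accepted step satisfies
\begin{equation}\label{eq:accept}
f_{k+1}-f_k+\pi_k(v_{k+1}-v_k)\le-2\theta\alpha_k(\pi_ka_k+q_k^-)+8\pi_k\eps .
\end{equation}
For $\alpha\in[0,1]$, the inequality $\sigma_n>L_f$ gives
\begin{equation}\label{eq:f}
f(x_k+\alpha d_k)-f_k\le\alpha\Big(q_k+A\sqrt\eps\,\|d_k\|-\frac{\sigma_n-L_f}2\|d_k\|^2\Big)\le\alpha(q_k+C\eps).
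\end{equation}
Taylor's theorem, the convexity of $l_k$ and \eqref{eq:lerr} give
\begin{equation}\label{eq:v}
v(x_k+\alpha d_k)-v_k\le-\alpha a_k+\alpha\big(2\eps+A\sqrt\eps\,\|d_k\|\big)+C\alpha^2\|d_k\|^2 .
\end{equation}

\begin{lem}\label{lem:step}
The line search terminates almost surely. Conditionally on all that precedes it, with probability at least $p_0$,
\begin{equation}\label{eq:alpha}
\alpha_k\ge\frac1C\sqrt{\frac{\eps}{\eps+\|d_k\|^2}} .
\end{equation}
In addition, there is a constant $C_0$ such that, with $V=C_0\sqrt\eps$,
\begin{equation}\label{eq:far}
v_k\ge V\quad\Longrightarrow\quad \alpha_ka_k\ge v_k^2/C\ \text{ and }\ \theta\alpha_ka_k\ge8\eps .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:f} and \eqref{eq:v}, a trial step changes $\phi_{\pi_k}$ by at most $-\alpha(\pi_ka_k-q_k)+\pi_kb(\alpha)$, where
\[
b(\alpha)=C\alpha\big(\eps+\sqrt\eps\,\|d_k\|+\alpha\|d_k\|^2\big).
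\]
The errors in the two merit values add at most $2(1+\pi_k)\eps$ to this change. On the event in item 4 of Assumptions~\ref{as:noise}, they add at most $\frac32(1+\pi_k)\eps$.

A trial with $b(\alpha)\le\eps/2$ is therefore accepted with conditional probability at least $p_0$. This inequality holds for every $\alpha$ below a small constant times $\sqrt{\eps/(\eps+\|d_k\|^2)}$. Since the trial values are halved, the first two claims follow.

By \eqref{eq:pred}, a trial with $b(\alpha)\le(1-\theta_2)\theta_1\alpha a_k$ is always accepted. Lemma~\ref{lem:basic} gives $b(\alpha)\le C\alpha(\sqrt\eps+\alpha)$. Let $C_0$ be large and $v_k\ge V$. Then $a_k\ge v_k/C$ and every trial with $\alpha\le v_k/C$ is accepted, with constants that do not depend on $C_0$. As $v$ is bounded on $X$, this yields $\alpha_ka_k\ge v_k^2/C$. Increasing $C_0$ gives the last inequality.
\end{proof}

\paragraph{The scaled merit function.} The points $x_k$ and $x_{k+1}$ with $k<\tau$ lie in a fixed compact set. After adding a constant to $f$, we may assume $f\ge0$ on that set. As in \cite{OB}, consider $\phi^s_\pi=f/\pi+v$, which is then nonincreasing in $\pi$. By \eqref{eq:accept} and \eqref{eq:far},
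\begin{equation}\label{eq:scaled}
v_{k+1}\le\phi^s_{\pi_k}(x_{k+1})\le\phi^s_{\pi_k}(x_k)+\begin{cases}\phantom{-}8\eps,& v_k<V,\\ -8\eps,& v_k\ge V.\end{cases}
\end{equation}

This gives a sufficient condition for bounded iterates. Suppose that $f\ge0$ on $\R^n$ and that $v$ has compact sublevel sets. Let
\[
\bar v=1+\max\{f(x)+v(x):\ v(x)\le1\text{ or }x=x_0\},\qquad X=\{x:v(x)\le\bar v\}.
\]
If Assumptions~\ref{as:alg} hold for this $X$, induction in \eqref{eq:scaled} shows that $\phi^s_{\pi_k}(x_{k+1})\le\bar v$ for all $k$. Hence $\tau=\infty$.

\subsection{Optimality}

Define
\[
\nu=\eps^{-\frac{1-\gamma}{2-\gamma}}\ge1,\qquad \eta_0=\nu\sqrt\eps=\eps^{\frac{\gamma}{4-2\gamma}} .
\]
Under an error bound these are simply $\nu=1$ and $\eta_0=\sqrt\eps$. We also use a parameter $T\in[1,1/\eta_0]$, to be chosen in Theorem~\ref{thm:main}, and put
\[
\eta=T\eta_0,\qquad Y_k=W_k^2+\frac\nu T\,(W_k^2-T)^+ .
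\]
No constant below depends on $T$.

\paragraph{The cost of restoring feasibility.} We first choose a step to insert in \eqref{eq:compare}.

\begin{lem}\label{lem:ref}
If $v_k\le\eps^{1/(2+\gamma)}$, there is a vector $d^0$ with
\[
\|d^0\|\le C\nu v_k,\qquad S_k(d^0)\le\eps+C\min\{\nu v_k,\,v_k^\gamma\}.
\]
If also $v_k\le3V/\theta_1$, then $S_k(d^0)\le C\eta_0^2$.
\end{lem}

\begin{proof}
Note that $(\nu\eps)^{\gamma-1}=\nu$. If $v_k\le\nu\eps$, take $d^0=0$. Then $v_k^2/\eps\le\nu v_k\le\min\{v_k^\gamma,\eta_0^2\}$.

If $v_k>\nu\eps$, then $v_k^\gamma\le\nu v_k$, and we take $d^0$ from \eqref{eq:gamma}. It satisfies
\[
S_k(d^0)-\eps\le\kappa^2v_k^{2\gamma}\,(1+v_k^2/\eps).
\]
The right side is at most $2\kappa^2v_k^\gamma$, because $v_k^{2+\gamma}\le\eps$. If $v_k\le3V/\theta_1$, it is at most $C\eps^\gamma\le C\eta_0^2$.
\end{proof}

The next lemma says that a penalty weight of order $T\nu$ pays for the increase in the objective model, up to a random remainder. It does not matter how large $\pi_k$ has become.

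\begin{lem}\label{lem:loss}
There is a constant $C_1\ge1$ such that, with $\bar\pi=C_1T\nu$,
\[
v_k\le3V/\theta_1\quad\Longrightarrow\quad q_k^+\le\theta\bar\pi a_k+C\bar\pi\eps Y_k .
\]
\end{lem}

\begin{proof}
For small $\eps$, both parts of Lemma~\ref{lem:ref} apply. Let $\mu=\min\{\nu v_k,\eta_0^2\}$. Then $S_k(d^0)\le\eps+C\mu$ and $W_k^2\mu\le T\nu v_k+\eta_0^2(W_k^2-T)^+$. So \eqref{eq:compare} gives
\[
q_k\le C'T\nu v_k+CW_k^2\eps+C\eta_0^2(W_k^2-T)^+
\]
for a constant $C'$. Take $C_1=\max\{1,C'/\theta\}$. Since $\eta_0^2=\nu^2\eps$, the last two terms are at most $C\bar\pi\eps Y_k$. If $r_k=0$, then $v_k\le a_k+\eps$, and the claim follows.

If $r_k>0$, Lemma~\ref{lem:compare} gives $W_k^2S_k(d^0)>\delta$, so $\eta_0^2W_k^2\ge1/C$. Because $\eta_0^2T\le\eta_0$ is small, also $\eta_0^2(W_k^2-T)\ge1/C$. The claim then follows from $q_k\le C$.
\end{proof}

\paragraph{A potential with a capped penalty.} Define
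\[
U_\pi=\begin{cases} f/\pi+v,&\pi\le\bar\pi,\\[2pt] f/\bar\pi+v+(\pi/\bar\pi-1)(v-2V)^+,&\pi>\bar\pi,\end{cases}
\qquad\qquad \Gamma_k=\theta\alpha_k\Big(a_k+\frac{q_k^-}{\bar\pi}\Big).
\]
For $\pi>\bar\pi$, the potential weighs infeasibility against the objective by $\bar\pi$ near the feasible set, and by $\pi$ away from it.

\begin{lem}\label{lem:potential}
Every iteration satisfies $U_{\pi_k}(x_{k+1})\le U_{\pi_k}(x_k)-\Gamma_k+C\eps Y_k$.
\end{lem}

\begin{proof}
Write $\pi=\pi_k$. For $\pi\le\bar\pi$, divide \eqref{eq:accept} by $\pi$. For $\pi>\bar\pi$, we have $\Phi:=\bar\pi U_\pi=\max\{\Phi^1,\Phi^2\}$, where
\[
\Phi^1=f+\bar\pi v,\qquad \Phi^2=\Phi^1+(\pi-\bar\pi)(v-2V).
\]
We show that both $\Phi^1(x_{k+1})$ and $\Phi^2(x_{k+1})$ are at most $\Phi(x_k)-\bar\pi\Gamma_k+C\bar\pi\eps Y_k$.

The function $\Phi^2$ differs from $\phi_\pi$ by a constant, so its change is bounded by \eqref{eq:accept}. If $v_k\ge V$, then $8\pi\eps\le\theta\pi\alpha_ka_k$ by \eqref{eq:far}, and $\Phi^2(x_{k+1})\le\Phi(x_k)-\bar\pi\Gamma_k$. If $v_k<V$, then
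\[
\Phi^2(x_k)\le\Phi(x_k)-(\pi-\bar\pi)V\le\Phi(x_k)-8(\pi-\bar\pi)\eps,
\]
and so $\Phi^2(x_{k+1})\le\Phi(x_k)-\bar\pi\Gamma_k+8\bar\pi\eps$.

For $\Phi^1$, let $t=\bar\pi/\pi$, so that $\Phi^1=(1-t)f+t\phi_\pi$. Combining \eqref{eq:f} and \eqref{eq:accept}, and using $1-t+2\theta t\ge2\theta$, we get
\[
\Phi^1(x_{k+1})\le\Phi^1(x_k)+(1-t)\alpha_kq_k^+-2\bar\pi\Gamma_k+C\bar\pi\eps .
\]
If $v_k\le3V/\theta_1$, Lemma~\ref{lem:loss} gives $\alpha_kq_k^+\le\bar\pi\Gamma_k+C\bar\pi\eps Y_k$, which suffices. If $v_k>3V/\theta_1$, then \eqref{eq:pen} and $a_k\le v_k+\eps$ give
\[
(1-t)q_k^+\le(\pi-\bar\pi)(1-\theta_1)(v_k+\eps)\le(\pi-\bar\pi)(v_k-2V)=\Phi(x_k)-\Phi^1(x_k),
\]
which also suffices.
\end{proof}

The potential changes with $\pi_k$. The next lemma shows that, however fast $\pi_k$ grows, this costs only a transient.

\begin{lem}\label{lem:sum}
For every finite interval of indices $I\subset[0,\tau)$ and every $B\ge1$,
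\[
\sum_{k\in I}\min\{\Gamma_k,B\eps\}\le C\eps\sum_{k\in I}Y_k+CB\log(1/\eps).
\]
\end{lem}

\begin{proof}
Split $I$ into at most $C\log(1/\eps)$ intervals, on each of which either $\pi_k$ is constant or $\pi_k\ge1/\eps$ throughout. Consider one such interval. By \eqref{eq:scaled}, at most $C/\eps$ of its iterations occur before the first one with $v_k<V$, or in total if there is no such iteration. They contribute at most $CB$ to the sum.

The rest of the interval starts at a point where $v<V$, and hence $U_{\pi_k}\le C$. If $\pi_k$ is constant, we sum the inequality of Lemma~\ref{lem:potential} and use $U_\pi\ge0$. This gives $\sum\Gamma_k\le C+C\eps\sum Y_k$ over the rest of the interval.

Suppose instead that $\pi_k\ge1/\eps$ throughout. Then $\pi_k>\bar\pi$, since $\bar\pi\le C_1/\sqrt\eps$. Whenever $v_k<V$, we have $\phi^s_{\pi_k}(x_k)+8\eps\le V+C\eps\le2V$. By induction in \eqref{eq:scaled}, $v_{k+1}\le\phi^s_{\pi_k}(x_{k+1})\le2V$ on the rest of the interval. At all these points $U_{\pi_k}=f/\bar\pi+v$, independently of $\pi_k$, so the same summation applies.
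\end{proof}

\paragraph{A critical region for optimality.} Call iteration $k$ \emph{favorable} if $W_k\le\bar W$ and \eqref{eq:alpha} holds. Given $\cH_k$, this has probability at least $p_0/2$.

\begin{lem}\label{lem:gain}
There is a constant $K_0\ge1$ with the following property. If $K_0\le K\le1/\eta$, iteration $k$ is favorable and $\chi_\eps(x_k)>K\eta$, then $\Gamma_k\ge\sqrt K\,\eps/C$.
\end{lem}

\begin{proof}
Suppose $v_k>\eps^{1/(2+\gamma)}$. Then $v_k\ge V$, and \eqref{eq:far} gives $\Gamma_k\ge\eps^{1-\gamma/(2+\gamma)}/C$. This suffices, because $\sqrt K\le\eta_0^{-1/2}=\eps^{-\gamma/(8-4\gamma)}$ and $8-4\gamma>2+\gamma$.

Otherwise take $d^0$ from Lemma~\ref{lem:ref}. For small $\eps$ we have $\bar W^2S_k(d^0)\le\delta$, so $r_k=0$ and $v_k\le a_k+\eps$. Define $\xi\ge0$ by $a_k+q_k^-/\bar\pi=\xi\eta\sqrt\eps$. Since $\bar\pi=C_1\eta/\sqrt\eps$ and $\eta\ge\nu\sqrt\eps\ge\sqrt\eps$,
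\[
q_k^-\le C_1\xi\eta^2,\qquad v_k\le(1+\xi)\eta\sqrt\eps,\qquad \nu v_k\le(1+\xi)\eta^2 .
\]
Inserting $d^0$ in \eqref{eq:compare} gives $\eps+\|d_k\|^2\le C(q_k^-+\eps+\nu v_k)\le C(1+\xi)\eta^2$. By \eqref{eq:alpha},
\[
\Gamma_k=\theta\alpha_k\,\xi\eta\sqrt\eps\ge\frac{\eps}{C}\,\frac{\xi}{\sqrt{1+\xi}} .
\]
On the other hand, Lemma~\ref{lem:dual} gives $K\eta<\chi_\eps(x_k)\le C(1+\xi)\eta$. For $K_0$ large this forces $\xi\ge1$ and $\xi\ge K/C$, and the result follows.
\end{proof}

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{as:noise} and~\ref{as:alg} hold. There are constants $C$ and $\eps_0>0$ such that rSQP has the following properties for all $\eps\le\eps_0$, $x_0\in X$ and $\pi_{-1}\ge1$.
\begin{enumerate}
\item[(a)] Almost surely on the event that the iterates stay in $X$, infinitely many of them satisfy
\[
\chi_\eps(x_k)\le C\,\eps^{\gamma/(4-2\gamma)} .
\]
\item[(b)] Suppose $s\ge3$ and $\beta:=\dfrac{\gamma-4(1-\gamma)/s}{4-2\gamma}>0$. Then for all $N\ge1$ and $1\le K\le\eps^{-\beta}$,
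\[
\E\,\#\big\{k<\min\{N,\tau\}:\ \chi_\eps(x_k)>K\eps^\beta\big\}\le\frac{CN}{\sqrt K}+\frac C\eps\log\frac1\eps .
\]
\end{enumerate}
Under an error bound, $\gamma=1$ and both exponents equal $1/2$.
\end{thm}

\begin{proof}
Let $K_0\le K\le1/\eta$. Lemma~\ref{lem:gain}, together with Lemma~\ref{lem:sum} for $B=\sqrt K$, shows that every finite interval $I\subset[0,\tau)$ satisfies
\begin{equation}\label{eq:count}
\#\{k\in I:\ k\text{ favorable},\ \chi_\eps(x_k)>K\eta\}\le\frac C{\sqrt K}\sum_{k\in I}Y_k+\frac C\eps\log\frac1\eps .
\end{equation}

(a) Take $T=\bar W^2$, so that $Y_k\le\bar W^2$ at favorable iterations. Fix a constant $K\ge K_0$ with $C\bar W^2/\sqrt K\le\frac12$, where $C$ is the constant in \eqref{eq:count}. These choices are admissible for small $\eps$. Fix an integer $L>2C\eps^{-1}\log(1/\eps)$. By \eqref{eq:count}, any $L$ consecutive favorable iterations include one with $\chi_\eps(x_k)\le K\bar W^2\eta_0$.

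Divide the indices into blocks of length $L$, and count the indices $k\ge\tau$ as favorable. Given the past, each block is entirely favorable with probability at least $(p_0/2)^L$. By the conditional Borel--Cantelli lemma, infinitely many blocks are, almost surely.

(b) Take $T=\nu^{2/s}$, so that $\eta=\eps^\beta\le1$. Since $s\ge3$, \eqref{eq:tail} gives $\E[W_k^2\mid\cH_k]\le C$ and
\[
\E[(W_k^2-T)^+\mid\cH_k]\le C\int_T^\infty u^{-s/2}\,du\le CT^{1-s/2}=CT/\nu .
\]
Hence $\E[Y_k\mid\cH_k]\le C$. Take expectations in \eqref{eq:count} with $I=[0,\min\{N,\tau\})$. The event $\{k<\tau,\ \chi_\eps(x_k)>K\eta\}$ belongs to $\cH_k$, so the expected left side is at least $p_0/2$ times the quantity to be bounded. This proves the claim for $K\ge K_0$. For $K<K_0$ it is trivial once $C\ge\sqrt{K_0}$.
\end{proof}

\begin{cor}\label{cor:kkt}
Suppose the assumptions hold with $\gamma=1$ and $s\ge3$, and let $O$ be an open set containing the KKT points of \eqref{eq:nlp} in $X$. Then
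\[
\lim_{\eps\to0}\ \limsup_{N\to\infty}\ \frac1N\,\E\,\#\big\{k<\min\{N,\tau\}:\ x_k\notin O\big\}=0 .
\]
\end{cor}

\begin{proof}
Fix $K\geq1$. The multipliers in \eqref{eq:kkt} are bounded by $K$, so by compactness $\{x\in X:\chi_\eps(x)\le K\sqrt\eps\}\subset O$ for small $\eps$. The inner limit is then at most $C/\sqrt K$, and $K$ is arbitrary.
\end{proof}

\paragraph{Penalty parameter.} The direction $z_k$ also limits the growth of $\pi_k$, the quantity that prompted the remark on regularization in \cite{OB}.

\begin{prop}
For all $N\ge1$ and $t>0$, with probability at least $1-Ct^{-s}$,
\[
\pi_k\le\max\big\{\pi_{-1},\ t\,N^{1/s}/\sqrt\eps\big\}\qquad\text{for all }k<\min\{N,\tau\}.
\]
\end{prop}

\begin{proof}
We claim that $q_k\le CW_ka_k/\sqrt\eps$. If $v_k>\hat v$, this follows from Lemma~\ref{lem:basic}. Otherwise let $u=\min\{\tilde v_k,\rho/\|z_k\|\}$. By Lemma~\ref{lem:z}, $\tilde l_k(uz_k)\le\tilde v_k-u$, so $a_k\ge u$. If $u=\tilde v_k$, then $uz_k$ is feasible in \eqref{eq:qp} and $q_k\le Cu\|z_k\|$. If not, then $u\|z_k\|=\rho$, and the same inequality follows from $q_k\le C$. The claim now follows from \eqref{eq:z}.

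Whenever Step 3 increases the parameter, $\pi_k\le1.1\,q_k/((1-\theta_1)a_k)\le CW_k/\sqrt\eps$. It remains to apply \eqref{eq:tail} and a union bound.
\end{proof}

\section{Discussion of Regularity}

We now show, on three examples, that the randomness of the Jacobian, the size of its error and the count of active constraints all matter. In this section $x^i$ is coordinate $i$ of $x$, $e_1$ is the first coordinate vector, and $H_k=I$. Each example has $f\ge0$ and $L_f=\frac12$. In each, $v$ is convex and has compact sublevel sets, the error bound holds, and there are no infeasible stationary points. Whenever Theorem~\ref{thm:main} applies to them, it therefore does so with $\gamma=1$ and $\tau=\infty$.

\paragraph{Exact derivatives.} For $n\ge5$ consider
\begin{equation}\label{eq:ex1}
\min\ \tfrac14(x^1+2)^2\quad\text{subject to}\quad -(x^1)^2\le0,\quad \|x\|^2-1\le0 .
\end{equation}
The feasible set is the unit ball, the only KKT point is $-e_1$, and we may take $s=n-2\ge3$. By Corollary~\ref{cor:kkt}, with small random noise the iterates spend nearly all their time close to $-e_1$.

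\begin{prop}
With exact evaluations and $x_0=e_1/2$, the iterates of rSQP on \eqref{eq:ex1} converge to the origin, and $\liminf_k\chi_\eps(x_k)\ge1$ for every $\eps$.
\end{prop}

\begin{proof}
Let $x_k=te_1$ with $0<t\le\frac12$. Then $r_k=0$, and the first constraint in \eqref{eq:qp} reads $d^1\ge-t/2$, so $d_k=-\frac t2e_1$. The point $x_k+d_k$ is feasible and $f(x_k+d_k)-f_k\le q_k<0$. The unit step is therefore accepted, and $x_{k+1}=x_k/2$. If $\lambda\ge0$ and $\sqrt\eps\|\lambda\|_1\le1$, the first component of $g_k+J_k\lambda$ is at least $1-2t/\sqrt\eps$, which tends to one.
\end{proof}

Exact evaluations satisfy all of Assumptions~\ref{as:noise} except item 3. So neither part of Theorem~\ref{thm:main} holds for noise that is merely bounded.

\paragraph{Derivatives that are too accurate.} For $n\ge6$ consider
\begin{equation}\label{eq:ex2}
\min\ \tfrac14\|x\|^2\quad\text{subject to}\quad x^1\le0,\quad -x^1\le0,\quad \|x\|^2-1\le0 .
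\end{equation}
MFCQ fails at every feasible point, and $s=n-3\ge3$. Let all errors be independent, uniform on $[-\eps,\eps]$ for values and uniform on $[-\varsigma,\varsigma]$ for partial derivatives. The values at $x_k$ are drawn afresh in iteration $k$.

\begin{prop}
Let $0<\varsigma\le\sqrt\eps$ and $\ell=\min\{1,\eps/\varsigma\}$. There is a constant $C$, independent of $\eps$ and $\varsigma$, such that the iterates of rSQP on \eqref{eq:ex2} satisfy, for every $k$,
\[
\Prob\big(\max\{\chi_\eps(x_k),\chi_\eps(x_{k+1})\}\ge\ell/C\big)\ge p_0/16,\qquad p_0=(3/4)^4 .
\]
\end{prop}

\begin{proof}
We have $v(x)\ge|x^1|$, and for $i\ge2$ component $i$ of $\nabla f+\nabla c\,\lambda$ is $(\frac12+2\lambda_3)x^i$. Hence $\chi_\eps(x)\ge\|x\|/3$. It therefore suffices to show that, given $\cH_k$ with $\|x_k\|\le\frac12$, we have $\|x_{k+1}-x_k\|\ge\ell/C$ with probability at least $p_0/16$.

With probability $1/16$, the errors in $\tilde c_k^1$ and $\tilde c_k^2$ both exceed $\eps/2$. Assume they do. If $r_k=0$, adding the first two constraints of \eqref{eq:qp} gives $\eps\le2\sqrt n\,\varsigma\|d_k\|$. Suppose $r_k>0$. The three columns of $\tilde J_k$ are linearly independent almost surely, so the convex function $\tilde l_k$ has minimum value zero. If $\|d_k\|<\Delta$, then $d_k$ would be a local minimizer of $\tilde l_k$ with the positive value $r_k$, which is impossible. In both cases $\|d_k\|\ge\ell/C$.

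Trial points with $\alpha\|d_k\|\le\frac12$ lie in the unit ball, where $v(x)=|x^1|$. For them, \eqref{eq:v} holds without its last term and with $\sqrt n\,\varsigma$ in place of $A\sqrt\eps$. In the proof of Lemma~\ref{lem:step} we may thus take $b(\alpha)=C\alpha(\eps+\varsigma\|d_k\|)$. With conditional probability at least $p_0$ we obtain $\alpha_k\ge\min\{1,\ell/\|d_k\|\}/C$, and so $\alpha_k\|d_k\|\ge\ell/C$.
\end{proof}

For $\varsigma=\sqrt\eps$, this shows that the order $\sqrt\eps$ in Theorem~\ref{thm:main}(b) cannot be improved. As the derivatives become more accurate, the lower bound increases. For $\varsigma=\eps$, an expected fixed fraction of the iterates has error of order one, however small the noise is.

\paragraph{Too many active constraints.} For any $n\ge1$ consider
\begin{equation}\label{eq:ex3}
\min\ \tfrac14\|x+2\cdot\one\|^2\quad\text{subject to}\quad -(x^1)^2\le0,\quad -x^i\le0\ \ (2\le i\le n),\quad \|x\|^2-1\le0 .
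\end{equation}
At most $n$ constraints are active at any point. Thus Assumptions~\ref{as:alg} hold, except that $s=0$.

\begin{prop}
There is noise satisfying Assumptions~\ref{as:noise} for which rSQP on \eqref{eq:ex3}, started at the origin, never moves, although $\chi_\eps(0)\ge1$.
\end{prop}

\begin{proof}
Use exact values and exact objective gradients. Form $\tilde J_k$ from $J_k$ by subtracting $\sqrt\eps$ from the $(1,1)$ entry and adding to every entry an independent error uniform on $[-\frac{\sqrt\eps}{4n},\frac{\sqrt\eps}{4n}]$.

At the origin $g_k=\one$, $r_k=0$, and the first $n$ constraints are active. After the first column is divided by $\sqrt\eps$, their noisy gradients form a matrix $-(I+B)$ with $\|B\|_\infty\le\frac14$. The Neumann series gives $(I+B)^{-1}\one\ge\frac23\one$. So $d=0$ satisfies the KKT conditions of \eqref{eq:qp}. With the exact Jacobian, the first component of $g_k+J_k\lambda$ equals one for every $\lambda$.
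\end{proof}

A user can supply both the randomness and the missing dimensions. Append $j$ variables on which $f$ and $c$ do not depend, and reset them to zero after every step. Add independent errors, uniform on $[-\sqrt\eps,\sqrt\eps]$, to all entries of the enlarged Jacobian. Then item 3 of Assumptions~\ref{as:noise} holds whatever the original bounded errors were, and $s$ increases by $j$. The reset changes no function value, so the proofs of Section 3 apply on $X\times\{0\}$. In this form Theorem~\ref{thm:main} places no restriction on the number of active constraints.

\section{Conclusions}

Random errors in the Jacobian regularize the multipliers of the rSQP subproblem, and this is enough to replace the bounded multiplier condition of \cite{OB}. For analytic constraints, the iterates return to a shrinking approximate KKT region without any constraint qualification, provided fewer than $n$ constraints are active at degenerate points. Under an error bound and with three spare dimensions, most iterates have KKT error $O(\sqrt\eps)$ and constraint violation $O(\eps)$. The ratio of noise levels that is typical of finite differences is a favorable one: on degenerate problems, more accurate derivatives can make the algorithm worse.

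The analysis has limitations. Its constants may be exponential in the dimensions, and we do not claim that the exponents for $\gamma<1$ are optimal. We have not proved the frequency bound for $s=1$ or $s=2$, and we have not removed the condition $\sigma_n>L_f$. The noise in the last example is biased, and we do not know whether centered noise removes the need for spare dimensions.

\begin{thebibliography}{99}\small

\bibitem{AMS} R. Andreani, J. M. Mart\'inez and B. F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. \emph{SIAM J. Optim.}, 20:3533--3554, 2010.

\bibitem{BSZ} A. S. Berahas, J. Shi and B. Zhou. Optimistic noise-aware sequential quadratic programming for equality constrained optimization with rank-deficient Jacobians. arXiv:2503.06702, 2025.

\bibitem{BM} E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42, 1988.

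\bibitem{Bishop} C. M. Bishop. Training with noise is equivalent to Tikhonov regularization. \emph{Neural Comput.}, 7:108--116, 1995.

\bibitem{BHP} J. Bolte, A. Hochart and E. Pauwels. Qualification conditions in semi-algebraic programming. arXiv:1705.08219, 2017.

\bibitem{BH} J. V. Burke and S.-P. Han. A robust sequential quadratic programming method. \emph{Math. Program.}, 43:277--303, 1989.

\bibitem{BLN} R. H. Byrd, G. L\'opez-Calva and J. Nocedal. A line search exact penalty method using steering rules. \emph{Math. Program.}, 133:39--73, 2012.

\bibitem{CDW} F. E. Curtis, S. Dezfulian and A. W\"achter. An interior-point algorithm for continuous nonlinearly constrained optimization with noisy function and derivative evaluations. arXiv:2502.11302, 2025.

\bibitem{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.

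\bibitem{GKR} P. E. Gill, V. Kungurtsev and D. P. Robinson. A stabilized SQP method: global convergence. \emph{IMA J. Numer. Anal.}, 37:407--443, 2017.

\bibitem{Hager} W. W. Hager. Stabilized sequential quadratic programming. \emph{Comput. Optim. Appl.}, 12:253--273, 1999.

\bibitem{HKM} C. Hansknecht, C. Kirches and P. Manns. Convergence of successive linear programming algorithms for noisy functions. arXiv:2302.07205, 2023.

\bibitem{OT} M. J. O'Neill and A. Tang. Complexity of an inexact stochastic SQP algorithm for equality constrained optimization. arXiv:2604.14351, 2026.

\bibitem{OB} F. Oztoprak and R. Byrd. A noise tolerant SQP algorithm for inequality constrained optimization. arXiv:2604.14368, 2026.

\bibitem{OBN} F. Oztoprak, R. Byrd and J. Nocedal. Constrained optimization in the presence of noise. \emph{SIAM J. Optim.}, 33:2118--2136, 2023.

\bibitem{SST} A. Sankar, D. A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 28:446--476, 2006.

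\bibitem{SWF} S. Sharifi, J. Wang and M. Fazlyab. Anytime-feasible gradient descent for constrained optimization under gradient uncertainty. arXiv:2609.23848, 2026.

\bibitem{SN} S. Sun and J. Nocedal. A trust-region algorithm for noisy equality constrained optimization. arXiv:2411.02665, 2024.

\bibitem{Wright} S. J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. \emph{Comput. Optim. Appl.}, 11:253--275, 1998.

\end{thebibliography}

\end{document}
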